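# Spatial Compressive Sensing at the Resolution of the Virtual Aperture

Claude

*Autonomous unpublished manuscript*

**Abstract.** The virtual aperture $Z$ of a multiple-input multiple-output (MIMO) radar is the sum of its transmit and receive apertures, and a filled virtual array resolves directions spaced by $1/Z$. For random arrays with equal apertures, the known recovery guarantees hold at spacing $2/Z$, which either physical aperture resolves alone. We determine how many randomly placed elements are needed at every spacing between these two values. The answer depends on the placement density near the ends of the aperture. Consider $K$ targets on $G$ grid points spaced by $1/Z$, with $M=N$ transmit and receive elements. For stable recovery, uniform placement requires $MN$ of order $K^2(\log G)^2$. Arcsine placement requires $K(\log G)^2$. A slightly stronger concentration at the ends requires only $K\log G$, which no array can improve. The upper and lower bounds match up to constant factors over a wide range of $K$. The upper bounds are non-uniform guarantees for $\ell_1$-minimization with arbitrary target positions and gains, and they do not use isotropy.

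**Keywords:** Compressive sensing, MIMO radar, random arrays, virtual aperture, resolution.

## I. Introduction

The angular resolution of an antenna array is set by its aperture, and its cost by its number of elements. MIMO radar helps on both counts. With $M$ transmitters and $N$ receivers it synthesizes $MN$ virtual elements, which occupy the sum of the two physical apertures. When both arrays share a platform, the virtual aperture is twice as long as the platform.

Random placement has long been used to thin an array [3]. Rossi, Haimovich and Eldar [1] combined it with MIMO radar and compressive sensing. Building on Hügel, Rauhut and Strohmer [2], they obtained recovery of $K$ targets on $G$ grid points when $MN$ scales as $K(\log G)^2$, with the aim of retaining the resolution of the virtual aperture $Z$. Their random design uses a grid of spacing $2/Z$ with $G=Z+1$ points. The filled array with which they compare it has spacing $1/Z$ and $G=2Z+1$. The guarantee thus exploits the multiplication of the elements, but not the doubling of the aperture. This paper asks whether a random array can do both.

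To our knowledge the question has not been treated. The aperture condition of [2], [4] makes the grid steering functions orthogonal over a single physical aperture, and the random arrays of [5], [6] are analyzed under conditions of the same kind. The results of [7]–[9] work at the scale of the virtual aperture, but use a filled virtual array. Element positions are optimized numerically for coherence in [10]. The guarantees of [11], and the recent restricted isometry bounds of [12], assume independently sampled rows, which a MIMO array does not provide.

This work makes three contributions. First, we show that neither isotropy nor uniform placement gives an economical array at spacing $1/Z$. Second, we prove a recovery guarantee for a family of placement densities and all spacings from $1/Z$ to $2/Z$. For a suitable density and a fixed failure probability, it doubles the resolution of [1], [2] and also removes a factor $\log G$. Third, we prove matching lower bounds, including the logarithmic factors.

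Several ingredients have precedents. Deterministic low-redundancy active arrays crowd their elements at the ends [13]. The arcsine density appears in extremal convolution problems [14], and in preconditioned sampling of polynomial expansions [15]. We construct dual certificates by the golfing scheme of Gross [16], with unequal batches as in [11]. One of our lower bounds adapts the usual volume argument [22].

The paper is organized as follows. Section II gives the model. Section III describes the obstacles to full resolution. Section IV states the guarantees and their converse, and Section V concludes. Proofs are in the Appendix.

We use the following notation. Boldface denotes vectors and matrices, $(\cdot)^H$ is the conjugate transpose, and $\mathbf x_S$ is the restriction of $\mathbf x$ to the index set $S$. The Fourier transform is $\hat f(u)=\int f(z)e^{-juz}dz$. The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the exponent $\alpha$ introduced below. We write $a\asymp b$ if $cb\le a\le Cb$.

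## II. System Model

### A. MIMO Radar Model

We use the single-pulse model of [1] with equal apertures, $Z_{TX}=Z_{RX}=Z/2$ wavelengths. Measured from one end, transmitter $m$ is at $Z\xi_m/2$ and receiver $n$ is at $Z\zeta_n/2$, where $\xi_m,\zeta_n\in[0,1]$. The virtual elements are
$$z_{mn}=\xi_m+\zeta_n\in[0,2].$$
The sines of the target angles lie on a grid of $G$ points with spacing $\Delta$. After removing known phase factors from rows and columns, the matched filter outputs are
$$\mathbf y=\mathbf A\mathbf x+\mathbf e,\qquad \mathbf A_{(m,n),g}=e^{j\omega g z_{mn}},\qquad \omega=\pi Z\Delta, \tag{1}$$
where $1\le g\le G$ and $\|\mathbf e\|_2\le\sigma$. As a function of $z$, the received field has period $T=2\pi/\omega$.

### B. Problem Formulation

Write
$$\Delta=\frac{1}{(1-\delta)Z},\qquad 0\le\delta\le\tfrac12,$$
so that $T=2(1-\delta)$. The grid of [1] has $\delta=1/2$, and full resolution is $\delta=0$.

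All element positions are drawn independently from the density
$$p_\alpha(\xi)\propto[\xi(1-\xi)]^{\alpha-1},\qquad \alpha>0. \tag{2}$$
The uniform density is $\alpha=1$, and the arcsine density is $\alpha=1/2$. The scene $\mathbf x$ is fixed before the array is drawn, and is estimated by
$$\min_{\mathbf x}\|\mathbf x\|_1\quad\text{s.t.}\quad\|\mathbf y-\mathbf A\mathbf x\|_2\le\sigma. \tag{3}$$

For a number of targets $2\le K\le G$, define
$$d=\max\{\delta,1/K\},\qquad V=MN\min\{1,d^{2\alpha-1}\}. \tag{4}$$
It will turn out that the virtual aperture must be sampled to within a distance of order $d$ from its ends. At distance $s$ from an end, the density of virtual elements is of order $MNs^{2\alpha-1}$. Hence $V$ is the density of virtual elements in the sparsest region that is needed.

## III. Obstacles to Full Resolution

### A. Isotropy

The framework of [1] is built on isotropy, $\mathbb E[\mathbf A^H\mathbf A]=MN\,\mathbf I$. At full resolution this property forces a degenerate array.

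**Proposition 1.** *Let $\delta=0$. Draw the transmit and receive positions independently from any two distributions on $[0,1]$. If isotropy holds, one of the distributions is supported on $\{0,1\}$.*

*Proof.* See Appendix A.

An isotropic pair does exist: place each transmitter at either end with equal probability, and the receivers uniformly. Then $\mathbf A$ has at most $2N$ distinct rows, however large $M$ is, so $N$ must grow linearly with $K$. The example also shows that isotropy alone cannot give a guarantee in terms of $MN$. Theorem 4 of [1] should be read with the orthogonality over each physical aperture that is assumed in [2].

### B. The Ends of the Aperture

The next statement holds for any spacing $\Delta$. It uses Dolph's Chebyshev taper [17], applied to the targets.

**Proposition 2.** *Let $0<\kappa<1$. There is a nonzero $\mathbf x$, supported on $K$ consecutive grid points, such that*
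$$\|\mathbf A\mathbf x\|_\infty\le2e^{-\pi\kappa(K-1)/2}\|\mathbf x\|_1$$
*for every array with $\max_{m,n}|z_{mn}-1|\le(1-\kappa)T/2$.*

*Proof.* See Appendix A.

If $\Delta<1/Z$, every array meets the hypothesis with $\kappa=1-Z\Delta$. This is the known exponential instability below the Rayleigh limit [23].

If $\Delta=1/Z$ and the transmitters are uniform, they all lie in $[\kappa,1-\kappa]$ for $\kappa=1/(20M)$ with probability at least $0.9$. A fixed scene is then attenuated by $2e^{-cK/M}$, regardless of the receivers. Uniform placement is therefore exponentially unstable at full resolution when $M\ll K$.

## IV. Recovery Guarantees

### A. Statistics of Weighted Array Patterns

A dual certificate for (3) is a weighted array pattern with prescribed values at the targets and low sidelobes elsewhere. Steering an array changes only the phases of its elements. The following lemma uses this fact to bound all directions at once, with no term involving the largest weight.

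**Lemma 1.** *Let $Z_i$ be finitely many independent bounded random vectors in a separable complex normed space. Let $\theta_{gi}$, $1\le g\le G$, be random scalars with $|\theta_{gi}|\le1$, which may depend on the $Z_i$. Let $r_i$ be independent random signs, independent of all these variables. Put*
$$R=\mathbb E\Big\|\sum_i r_iZ_i\Big\|,\qquad \sigma_*^2=\sup_f\sum_i\mathbb E|f(Z_i)|^2,$$
*where $f$ ranges over linear functionals of norm at most one. Then*
$$\mathbb E\max_g\Big\|\sum_i r_i\theta_{gi}Z_i\Big\|\le C\big(R+\sigma_*\sqrt{1+\log G}\big).$$

*Proof.* See Appendix B.

We apply the lemma to subarrays at geometrically decreasing distances from the ends. This gives two inequalities that replace isotropy.

**Proposition 3.** *Fix $S$ with $|S|\le K$, and a vector $\mathbf s$ supported on $S$ with $\|\mathbf s\|_\infty\le1$. Suppose that $V\ge CK\log G$ and $\min(M,N)d^\alpha\ge C\log G$. With probability at least $3/4$, every $\mathbf h\in\mathbb C^G$ satisfies*
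$$\|\mathbf h_S\|_2\le C\big(V^{-1/2}\|\mathbf A\mathbf h\|_2+\|\mathbf h_{S^c}\|_1\big), \tag{5}$$
$$|\mathbf s^H\mathbf h|\le\tfrac12\|\mathbf h_{S^c}\|_1+C\sqrt{K/V}\,\|\mathbf A\mathbf h\|_2. \tag{6}$$

*Proof.* See Appendix C.

### B. Non-uniform Recovery

**Theorem 1 (Recovery guarantee).** *Fix $\mathbf x\in\mathbb C^G$, a set $S$ with $|S|\le K$, and $0<\epsilon<1$. Draw the positions from (2), and suppose that*
$$V\ge CK\log G\,\log^2(2/\epsilon),\qquad \min(M,N)\,d^\alpha\ge C\log G\,\log(2/\epsilon). \tag{7}$$
*With probability at least $1-\epsilon$, the following holds for all $\sigma$ and all $\|\mathbf e\|_2\le\sigma$. Every $\hat{\mathbf x}$ with $\|\mathbf y-\mathbf A\hat{\mathbf x}\|_2\le\sigma$ and $\|\hat{\mathbf x}\|_1\le\|\mathbf x\|_1$, and in particular every solution of (3), obeys*
$$\|(\hat{\mathbf x}-\mathbf x)_S\|_2+\|(\hat{\mathbf x}-\mathbf x)_{S^c}\|_1\le C_1\Big(\sigma\sqrt{K/V}+\|\mathbf x_{S^c}\|_1\Big). \tag{8}$$
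*The same holds for $N$ transceivers, that is, for $M=N$ and $\xi_n=\zeta_n$.*

*Proof.* See Appendix D.

A $K$-sparse scene is thus recovered exactly in the absence of noise. For $\alpha\le1/2$ we have $V=MN$, and (8) gives the error $C_1\sigma\sqrt{K/(MN)}$ of [1] on a grid twice as fine. Weights appear only in the proof: the estimator (3) is unchanged.

### C. Necessary Conditions

Let $\mathbf x$ be $K$-sparse with support $S$. Call a $K$-sparse vector $\mathbf x'$ an *$\eta$-ghost* of $\mathbf x$ if
$$\|\mathbf x'\|_1=\|\mathbf x\|_1>0,\qquad \|\mathbf x'_{S^c}\|_1\ge\tfrac12\|\mathbf x\|_1,\qquad \|\mathbf A(\mathbf x-\mathbf x')\|_2\le\eta\sqrt{V/K}\,\|\mathbf x\|_1 .$$
A ghost has at least half of its mass in wrong directions. Under bounded noise of the stated size, no method can tell it from $\mathbf x$. Theorem 1, applied with $\mathbf e=\mathbf 0$ and $\hat{\mathbf x}=\mathbf x'$, excludes ghosts for $\eta<1/(2C_1)$.

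**Theorem 2 (Converse).** *Let $G\ge C_0K$, where $C_0$ is an absolute constant. For each $0<\eta<1$ there is $c=c(\alpha,\eta)>0$ with the following property. Suppose that either*

1. *$V\le cK\log(G/K)$, or*
2. *$\alpha\ge1/2$ and $(M+N)d^\alpha\le c\log(G/K)$.*

*Then some fixed $K$-sparse scene has an $\eta$-ghost with probability at least $0.9$. With $V$ replaced by $MN$ throughout, part 1 holds for every distribution of arrays, including deterministic ones.*

*Proof.* See Appendix E.

The two conditions describe different failures. In the first, too few virtual elements receive the scene. In the second, the scene is received mainly by the physical elements near the ends, and these are so few that they have grating lobes.

### D. Element Locations and Grid-Points

Taking $M=N$ and $\epsilon=0.1$ in the two theorems gives the order of the required array size.

**Corollary 1.** *Let $M=N$ and $G\ge\max\{K^2,C_0K\}$. If $\alpha<1/2$, assume also that $K^{1-2\alpha}\ge\log G$. Put*
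$$\Psi=K\log G\,\max\{1,d^{1-2\alpha}\}+d^{-2\alpha}(\log G)^2 .$$
*If $MN\ge C\Psi$, each fixed scene satisfies (8) with probability at least $0.9$. If $MN\le c(\alpha,\eta)\Psi$, some fixed $K$-sparse scene has an $\eta$-ghost with probability at least $0.9$.*

*Proof.* We have $\log(G/K)\ge\frac12\log G$. The two terms of $\Psi$ correspond to the two conditions in (7) and in Theorem 2. For $\alpha<1/2$ the first term dominates, since $d\ge1/K$. ∎

| Placement | Order of $MN$ at spacing $1/((1-\delta)Z)$ | At spacing $1/Z$ |
|---|---|---|
| Uniform, $\alpha=1$ | $K\log G/d+(\log G)^2/d^2$ | $K^2(\log G)^2$ |
| Arcsine, $\alpha=1/2$ | $K\log G+(\log G)^2/d$ | $K(\log G)^2$ |
| $\alpha<1/2$ | $K\log G$ | $K\log G$ |

Uniform placement reaches any fixed fraction, less than one, of the virtual resolution at a constant cost. That cost diverges as $\delta$ decreases, until the number of physical elements is of order $K\log G$. For $\alpha<1/2$, the whole virtual aperture is used with a number of physical elements of order $\sqrt{K\log G}$.

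## V. Conclusions

A random MIMO array can attain the resolution of its virtual aperture with $MN$ of the optimal order $K\log G$, provided that its elements are concentrated toward the ends. Uniform placement needs the square of this number. The transition occurs at the arcsine density, for which the scaling $K(\log G)^2$ is exact.

The guarantees concern a fixed scene on a grid and equal physical apertures. The converse concerns recovery in noise. We have not optimized the constants or tested the designs numerically. For very small $\epsilon$, the dependence on $\epsilon$ in (7) is weaker than that of [2].

## VI. Appendix

### A. Proofs of Propositions 1 and 2

For $\delta=0$ we have $\omega=\pi$. Isotropy for two adjacent grid points gives $\mathbb Ee^{j\pi\xi}\,\mathbb Ee^{j\pi\zeta}=0$. If the first factor vanishes, then $\mathbb E\sin\pi\xi=0$, so $\xi\in\{0,1\}$ almost surely. The other case is the same. This proves Proposition 1.

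For Proposition 2, let $\mathsf T_{K-1}$ be the Chebyshev polynomial of degree $K-1$, and set
$$f(z)=\mathsf T_{K-1}\!\left(\frac{\sin(\omega(z-1)/2)}{\cos(\pi\kappa/2)}\right).$$
The polynomial has the parity of its degree. Hence $f$ is a unimodular factor times $\sum_{g=1}^Kx_ge^{j\omega gz}$, for some $\mathbf x$. Under the hypothesis, the argument of $\mathsf T_{K-1}$ lies in $[-1,1]$ at each $z_{mn}$, so $\|\mathbf A\mathbf x\|_\infty\le1$. Since $\operatorname{arcosh}(\sec y)\ge y$ for $0\le y<\pi/2$,
$$\|\mathbf x\|_1\ge|f(1+T/2)|\ge\tfrac12e^{\pi\kappa(K-1)/2}.\qquad∎$$

### B. Proof of Lemma 1

Symmetrization and contraction [19, Lemma 6.3 and Theorem 4.12] give, for every 1-Lipschitz function $H$ with $H(0)=0$,
$$\mathbb E\sup_f\sum_iH(\operatorname{Re}f(Z_i))\le\sup_f\sum_i\mathbb EH(\operatorname{Re}f(Z_i))+4R. \tag{9}$$
We also use a theorem of Dilworth and Montgomery-Smith [18]. For $p\ge1$, let $\mathcal K$ be the set of real vectors $\mathbf y$ with $\|\mathbf y\|_\infty\le1$ and $\|\mathbf y\|_2^2\le p$. For fixed vectors $z_i$ in a normed space,
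$$\Big(\mathbb E\Big\|\sum r_iz_i\Big\|^p\Big)^{1/p}\le C\,\mathbb E\Big\|\sum r_iz_i\Big\|+C\sup_{\mathbf y\in\mathcal K}\Big\|\sum y_iz_i\Big\|. \tag{10}$$

By splitting into real and imaginary parts, we may take the $\theta_{gi}$ real. Condition on everything except the signs, and apply (10) with $z_i=\theta_{gi}Z_i$ and $p=1+\log G$. Neither term on the right decreases when the $\theta_{gi}$ are replaced by one. For the first term this is the contraction principle, and for the second it follows from the definition of $\mathcal K$. As $G^{1/p}\le e$,
$$\mathbb E\max_g\Big\|\sum r_i\theta_{gi}Z_i\Big\|\le CR+C\,\mathbb E\sup_{\mathbf y\in\mathcal K}\Big\|\sum y_iZ_i\Big\|.$$

For $a>0$, let $H(u)=\max_{|y|\le1}(yu-ay^2/2)$. This function is 1-Lipschitz, and $0\le H(u)\le u^2/(2a)$. For $\mathbf y\in\mathcal K$,
$$\sum y_i\operatorname{Re}f(Z_i)\le ap/2+\sum H(\operatorname{Re}f(Z_i)).$$
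By (9), the expected supremum over $\mathbf y$ and $f$ is at most $ap/2+\sigma_*^2/(2a)+4R$. Minimizing over $a$ completes the proof. ∎

### C. Proof of Proposition 3

We use three further published results.

- **Maximal inequality** [20, Lemma 8]. For independent centered vectors $\mathbf Y_n\in\mathbb C^G$, with $G\ge2$,
$$\mathbb E\Big\|\sum_n\mathbf Y_n\Big\|_\infty\le C\Big(\log G\,\max_g\sum_n\mathbb E|Y_{ng}|^2\Big)^{1/2}+C\log G\,\Big(\mathbb E\max_n\|\mathbf Y_n\|_\infty^2\Big)^{1/2}.$$
- **Grothendieck–Pietsch selection** [19, Proposition 15.11]. Suppose that $\sum_{m=1}^k|\operatorname{Re}\mathbf c_m^H\mathbf y|\le D\|\mathbf y\|_2$ for all $\mathbf y$. Then some set $J$ of at least $k/2$ indices satisfies $\|\sum_{m\in J}\mathbf c_m\mathbf c_m^H\|\le CD^2/k$. This complex form follows by testing the real conclusion on $\mathbf y$ and $j\mathbf y$.
- **Matrix Chernoff bound** [21]. Consider a sum of independent positive semidefinite matrices, each of norm at most $\lambda$ and of dimension at most $K$. If its mean is $\succeq\mathbf I/2$, then the sum is $\succeq\mathbf I/4$ except with probability $Ke^{-1/(16\lambda)}$.

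By symmetry, assume $M\le N$. Put $t=\lceil\log_2G\rceil$, and let $\gamma>0$ be a small constant to be fixed at the end. The constant in the hypothesis is chosen after $\gamma$, and all other constants are independent of $\gamma$. Adding columns only strengthens the claim, so we may assume $G\ge\gamma^{-2}$.

#### 1) Subarrays

Let $c_0=10^{-4}$ and $d_0=\max\{\delta,c_0/K\}\asymp d$. Let $\Phi$ be the trapezoid that vanishes outside $[d_0/2,2-d_0/2]$ and equals one on $[3d_0/2,2-3d_0/2]$.

If $d_0=\delta$, the translates of $\Phi$ by multiples of $T$ sum to one. Otherwise their sum lies in $[0,1]$, and differs from one on a set of length at most $3d_0$ per period. In both cases,
$$B_{gh}=\frac1T\int\Phi(z)e^{j\omega(h-g)z}dz\quad\text{satisfies}\quad|(\mathbf B-\mathbf I)_{gh}|\le\frac{3c_0}K. \tag{11}$$

Choose knots $z_0=d_0/2$, $z_1=3d_0/2$ and $z_{i+1}=\tau z_i$ for $i\ge1$, ending at $1$, with a ratio $\tau\in[4/3,16/9]$. Such a ratio exists because $z_1\le3/4$. Add the reflections of the knots about $1$. Then $\Phi=\sum_b\Phi_b$, where the $\Phi_b$ are the piecewise linear hat functions at the interior knots. Let $s_b$ be the distance from the peak of $\Phi_b$ to $\{0,2\}$. There are at most $Ct$ hats, and $\sum_bs_b\le C$.

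Assign a transmit interval $I_b$ to each hat. For the peak $z_i<1$, take $I_b=[z_{i-1}/4,z_{i-1}/2]$. For the reflected peak, reflect this interval about $1/2$. For the central peak, take $I_b=[15/32,17/32]$. The receive interval is the difference set
$$I_b'=\operatorname{supp}\Phi_b-I_b.$$
Both intervals lie in $[0,1]$ and have length $\asymp s_b$. All their points are at distance $\asymp s_b$ from $\{0,1\}$, so each of the two families has bounded overlap.

Let $\chi_b$ be the symmetric triangular density on $I_b$, and $\chi_b'$ the uniform density on $I_b'$. For some $c_1>0$,
$$p_\alpha\ge c_1\sum_bs_b^\alpha\chi_b,\qquad p_\alpha\ge c_1\sum_bs_b^\alpha\chi_b'.$$
We may therefore generate each element by giving it label $b$ with probability $c_1s_b^\alpha$, and then drawing its position from $\chi_b$ or $\chi_b'$. Unlabeled elements are drawn from the remaining mass and are not used.

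By the scalar Chernoff bound, with probability at least $0.99$ each label has at least $m_b=\lceil c_1Ms_b^\alpha/2\rceil$ transmitters and $n_b=\lceil c_1Ns_b^\alpha/2\rceil$ receivers. Condition on such labels, and keep exactly these numbers of elements. The hypotheses and the geometric growth of the $s_b$ give
$$\Theta:=\max_b\frac{s_b}{m_bn_b}\le\frac CV\le\frac{\gamma^2}{Kt},\qquad \sum_bm_b^{-1/2}\le\frac\gamma{\sqrt t},\qquad m_b\le n_b. \tag{12}$$

#### 2) One approximation step

Fix $\mathbf v$ supported on $S$. Let $\tilde{\mathbf v}=\mathbf B_{SS}^{-1}\mathbf v_S$, and define
$$q(z)=\frac1T\sum_{h\in S}\tilde v_he^{j\omega hz},\qquad q_b=\Phi_bq.$$
By (11), the $\ell_2$ and $\ell_\infty$ norms of $\tilde{\mathbf v}$ are at most twice those of $\mathbf v$. Parseval's identity, the bound $1/s_b\le CG$, and the decay $|\hat\Phi_b(u)|\le Cs_b(1+s_b|u|)^{-2}$ give
$$\sum_b\|q_b\|_2^2\le C\|\mathbf v\|_2^2,\qquad \|q_b'\|_2\le CG\|\mathbf v\|_2,\qquad \|\hat q_b\|_\infty\le C\|\mathbf v\|_\infty. \tag{13}$$

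A *batch* consists of $m_b'$ transmitters and $n_b'$ receivers of each label $b$. For pairs in the batch with the same label $b$, set
$$w_{mn}=\frac{|I_b'|}{m_b'n_b'}\,q_b(\xi_m+\zeta_n),$$
and set all other entries of $\mathbf w$ to zero. Write $\mathbb E_\xi$ and $\mathbb E_\zeta$ for integration over the batch positions with $\mathbf v$ held fixed. By the definition of $I_b'$,
$$|I_b'|\,\mathbb E_\zeta f(\xi+\zeta)=\int f\qquad\text{if }\xi\in I_b\text{ and }\operatorname{supp}f\subseteq\operatorname{supp}\Phi_b. \tag{14}$$
In particular,
$$\mathbb E_\zeta\|\mathbf w\|_2^2\le C\max_b\frac{s_b}{m_b'n_b'}\,\|\mathbf v\|_2^2. \tag{15}$$

Split the error $\boldsymbol\rho=\mathbf A^H\mathbf w-\mathbf v$ into
$$\boldsymbol\rho^0=\mathbb E_\xi\mathbb E_\zeta\mathbf A^H\mathbf w-\mathbf v,\qquad \boldsymbol\rho^1=(1-\mathbb E_\zeta)\mathbb E_\xi\mathbf A^H\mathbf w,\qquad \boldsymbol\rho^2=(1-\mathbb E_\xi)\mathbf A^H\mathbf w.$$
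By (14), $\mathbb E_\zeta\mathbf A^H\mathbf w=\mathbf B\tilde{\mathbf v}$ for all transmit positions. Hence $\boldsymbol\rho^2$ is centered in both sets of variables, and by (11),
$$\boldsymbol\rho^0_S=\mathbf 0,\qquad \|\boldsymbol\rho^0\|_\infty\le6c_0\|\mathbf v\|_\infty. \tag{16}$$

Next, $\rho_g^1=\sum_b\widehat{q_b\Xi_b}(\omega g)$, where
$$\Xi_b(z)=\frac{|I_b'|}{n_b'}\sum_n(1-\mathbb E_\zeta)\chi_b(z-\zeta_n).$$
We have $\mathbb E|\hat\Xi_b(u)|\le|I_b'|\,|\hat\chi_b(u)|/\sqrt{n_b'}$ and $\|\hat\chi_b\|_1\le C/s_b$. The convolution theorem and (13) therefore give
$$\mathbb E_\zeta\|\boldsymbol\rho^1\|_\infty\le C\|\mathbf v\|_\infty\sum_b(n_b')^{-1/2}. \tag{17}$$

Let $\beta_b(u)=(m_b')^{-1}\sum_me^{ju\xi_m}$ be the pattern of the batch transmitters with label $b$, and let $\psi_b=\mathbb E_\xi\beta_b$. Independence of the receivers and Plancherel's theorem give
$$\mathbb E_\zeta\|\boldsymbol\rho_S\|_2^2\le C\sum_b\frac{s_b}{n_b'}\int|\hat q_b(u)|^2\sum_{g\in S}|\beta_b(u-\omega g)|^2\,du. \tag{18}$$
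Since $\chi_b\le C/s_b$, Parseval's identity also gives, for every $u$,
$$\sum_g|\psi_b(u-\omega g)|^2\le C/s_b. \tag{19}$$

Divide the transmitters and the receivers of each label into seven equal groups, discarding remainders. Batches $1,\dots,6$ use the first six groups. There are $t$ further batches. They all use the seventh group of transmitters, and divide the seventh group of receivers equally among them. By (12) these sets are nonempty, and the right side of (17) is at most $C\gamma\|\mathbf v\|_\infty$ for every batch.

#### 3) Batches with fresh transmitters

For each of the first six batches, we claim that
$$\mathbb E\|\boldsymbol\rho_S\|_2\le\frac{C\gamma}{\sqrt t}\|\mathbf v\|_2,\qquad \mathbb E\|\boldsymbol\rho^2\|_\infty\le C\gamma\Big(\|\mathbf v\|_\infty+\frac{\|\mathbf v\|_2}{\sqrt K}\Big). \tag{20}$$
The first bound follows from (12), (18), (19) and $\mathbb E|\beta_b|^2\le|\psi_b|^2+1/m_b'$.

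For the second, put $\theta_{gm}=e^{-j\omega g\xi_m}$ and $\theta_{gn}'=e^{-j\omega g\zeta_n}$. Symmetrizing in each set of variables,
$$\mathbb E\|\boldsymbol\rho^2\|_\infty\le4\,\mathbb E\max_{g,g'}\Big|\sum_{m,n}r_mr_n'\theta_{gm}\theta_{g'n}'w_{mn}\Big|.$$
Condition on the transmitters and their signs. Apply Lemma 1 in $\ell_\infty^G$ to the vectors $Z_n=(\sum_mr_m\theta_{gm}w_{mn})_g$. This bounds the last expression by
$$C\,\mathbb E\max_g\Big|\sum_mr_m\theta_{gm}\sum_nr_n'w_{mn}\Big|+C\sqrt t\;\mathbb E\max_g\Big\|\sum_mr_m\theta_{gm}H_m\Big\|_{\mathcal H}. \tag{21}$$
Here $\mathcal H=\bigoplus_nL^2(\zeta_n)$, and $H_m=(w_{mn})_n$ is viewed as an element of $\mathcal H$ that depends on $\xi_m$.

Now apply Lemma 1 to the transmitters. In the first term of (21), condition on the receivers and their signs and use the scalar case. In the second, use the space $\mathcal H$. The result is
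$$\mathbb E\|\boldsymbol\rho^2\|_\infty\le C\sqrt t\,(\mathbb E\|\mathbf w\|_2^2)^{1/2}+Ct\sigma_*,$$
where $\sigma_*$ is the quantity in Lemma 1 for the $H_m$.

To estimate $\sigma_*$, take $(f_n)$ with $\sum_n\mathbb E|f_n|^2\le1$. Let $f^b$ be the sum of the $f_n$ with label $b$, extended by zero outside $I_b'$. For $m$ of label $b$,
$$\sum_n\mathbb E_\zeta[w_{mn}f_n(\zeta_n)]=\frac1{m_b'n_b'}\int q_b(\xi_m+\zeta)f^b(\zeta)\,d\zeta.$$
The sum over these $m$ of the second moments is at most
$$\frac{C\|\hat q_b\|_\infty^2\|f^b\|_2^2}{s_bm_b'(n_b')^2}\le\frac{C\|\mathbf v\|_\infty^2}{m_b'n_b'}\sum_{n\text{ of label }b}\mathbb E|f_n|^2 .$$
The first expression uses $\chi_b\le C/s_b$ and Plancherel's theorem. The inequality uses (13) and Cauchy–Schwarz. By (12), $\sigma_*\le C\gamma^2\|\mathbf v\|_\infty/t$. Together with (15), this proves (20).

#### 4) Properties of the reused transmitters

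In this step $m_b'=\lfloor m_b/7\rfloor$, and $\beta_b$ refers to the seventh group. Put $\mathbf c_m=(e^{-j\omega g\xi_m})_{g\in S}$. We show that, with probability at least $0.97$, all $b$ and all $|u|\le G^3$ satisfy
$$|\beta_b(u)-\psi_b(u)|\le C\mu_b,\qquad \mu_b:=\sqrt{t/m_b}+G^{-2}, \tag{22}$$
$$\frac{s_b}{n_b}\sum_{g\in S}|\beta_b(u-\omega g)|^2\le\frac{C\gamma^2}t, \tag{23}$$
and there are sets $J_b$ of at least $m_b'/2$ of these transmitters with
$$\frac{s_b}{n_b|J_b|}\Big\|\sum_{m\in J_b}\mathbf c_m\mathbf c_m^H\Big\|\le\frac{C\gamma^2}t. \tag{24}$$

The patterns are 1-Lipschitz, so it suffices to treat $u$ in a net of spacing $G^{-3}$. Hoeffding's inequality and a union bound give (22).

For the other two bounds, use the space $\bigoplus_b\mathbb C^S$ with norm $\max_b\|\cdot\|_2$. For $m$ of label $b$, let $Z_m$ equal $\sqrt{s_b/n_b}\,\mathbf c_m/m_b'$ in component $b$, and zero elsewhere. Parseval's identity gives
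$$\mathbb E|\mathbf c_m^H\mathbf y|^2\le C\|\mathbf y\|_2^2/s_b. \tag{25}$$
The dual unit ball is the convex hull of the unit functionals on single components. Hence
$$\sigma_*^2\le C\max_b(m_bn_b)^{-1}\le C\gamma^4/t^2.$$
In the expansion of $\|\sum_mr_m\mathbf c_m\|_2^2$ for label $b$, the diagonal part is $m_b'|S|$. By (25), the off-diagonal part has root mean square at most $Cm_b'\sqrt{K/s_b}$. Therefore
$$R^2\le CK\Theta+C\sum_b\frac{\sqrt{Ks_b}}{m_bn_b}\le CK\Theta+C\sqrt{K\Theta}\sum_b\frac1{m_b}\le\frac{C\gamma^2}t.$$

Symmetrization and Lemma 1, with $u$ ranging over the net, now give
$$\mathbb E\max_u\Big\|\sum_m(1-\mathbb E)e^{ju\xi_m}Z_m\Big\|\le\frac{C\gamma}{\sqrt t}.$$
By (19), the subtracted mean has norm at most $C\max_bn_b^{-1/2}\le C\gamma/\sqrt t$. Markov's inequality yields (23).

Finally, (9) with $H(u)=|u|$, together with (25), gives
$$\mathbb E\max_b\frac{\sqrt{s_b/n_b}}{m_b'}\sup_{\|\mathbf y\|_2\le1}\sum_m|\operatorname{Re}\mathbf c_m^H\mathbf y|\le C\max_bn_b^{-1/2}+4R\le\frac{C\gamma}{\sqrt t}.$$
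Markov's inequality and Grothendieck–Pietsch selection yield (24). From now on, fix a seventh group of transmitters that satisfies (22)–(24).

#### 5) Batches with reused transmitters

For each of the last $t$ batches and every $\mathbf v$ supported on $S$, we claim that
$$\mathbb E_\zeta\|\boldsymbol\rho_S\|_2\le C\gamma\|\mathbf v\|_2,\qquad \mathbb E_\zeta\|\boldsymbol\rho^2\|_\infty\le C\gamma t^3\frac{\|\mathbf v\|_2}{\sqrt K}. \tag{26}$$
In particular, $\mathbf v$ may depend on the transmitters. Here $n_b'\asymp n_b/t$.

A function with $\|f'\|_2\le CG\|\mathbf v\|_2$ satisfies
$$\int_{|u|>G^3}|\hat f(u)|^2du\le CG^{-4}\|\mathbf v\|_2^2. \tag{27}$$
Split the integral in (18) at $|u|=G^3$, and use (23) and (27). The result is at most $C(\gamma^2+tKG^{-4})\|\mathbf v\|_2^2$, which proves the first bound.

For the second, let $\nu_b$ be the empirical distribution of the transmitters of label $b$ minus their law. Define
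$$(\mathcal N_bf)(\zeta)=\int f(\xi+\zeta)\,d\nu_b(\xi),\qquad f_g(z)=q_b(z)e^{-j\omega gz}.$$
By (13), (22) and (27),
$$\|\mathcal N_bf\|_2\le C\mu_b\|\mathbf v\|_2\qquad\text{for }f=f_g\text{ and for }f=|q_b|. \tag{28}$$

Label $b$ contributes $(|I_b'|/n_b')\sum_n(\mathcal N_bf_g)(\zeta_n)$ to $\rho_g^2$. The summands are independent, and are centered by (14). They have an envelope that does not depend on $g$:
$$|\mathcal N_bf_g|\le\big|\mathcal N_b|q_b|\big|+2\|\chi_b\|_2\|q_b\|_2\le\big|\mathcal N_b|q_b|\big|+Cs_b^{-1/2}\|\mathbf v\|_2.$$
Apply the maximal inequality, using (28) for the variances. For the first part of the envelope, bound the maximum of its squares over $n$ by their sum, and use (28) again. The expected $\ell_\infty$ norm of the contribution is at most
$$Ct\Big(\mu_b\sqrt{\frac{s_b}{n_b'}}+\frac{\sqrt{s_b}}{n_b'}\Big)\|\mathbf v\|_2\le Ct\big(t\sqrt\Theta+G^{-2}\big)\|\mathbf v\|_2,$$
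where we used $m_b\le n_b$. Summing over at most $Ct$ labels and using (12) proves (26).

#### 6) Proof of (5)

For $m\in J_b$ and each of the $n_b$ receivers of label $b$, put
$$\lambda_{mn}=\frac{|I_b'|}{n_b|J_b|}\Phi_b(z_{mn}).$$
Let $\boldsymbol\Lambda$ be the diagonal matrix of these weights, with zeros for all other pairs. Its entries are at most $C/V$, and its trace is at most $\sum_b|I_b'|\le C$.

The matrix $\mathbf A_S^H\boldsymbol\Lambda\mathbf A_S$ is a sum of independent positive semidefinite terms, one for each receiver. A receiver acts on the vectors $\mathbf c_m$ by a common diagonal unitary matrix. By (24), each term therefore has norm at most $C\gamma^2/t$. By (11) and (14), the mean is $T\mathbf B_{SS}\succeq\mathbf I/2$.

For small $\gamma$, the matrix Chernoff bound gives $\mathbf A_S^H\boldsymbol\Lambda\mathbf A_S\succeq\mathbf I/4$ with probability at least $0.99$. On this event,
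$$\tfrac12\|\mathbf h_S\|_2\le\|\boldsymbol\Lambda^{1/2}\mathbf A\mathbf h\|_2+\sqrt{\operatorname{tr}\boldsymbol\Lambda}\;\|\mathbf h_{S^c}\|_1,$$
which implies (5).

#### 7) Proof of (6)

Start from $\mathbf v_0=\mathbf s$. For $i=1,\dots,t+6$, apply batch $i$ to $\mathbf v_{i-1}$. This gives weights $\mathbf w_i$ and an error $\boldsymbol\rho_i$. Set $\mathbf v_i=-(\boldsymbol\rho_i)_S$.

The elements over which (20) or (26) averages are independent of $\mathbf v_{i-1}$. Hence
$$\mathbb E\|\mathbf v_i\|_2\le(C\gamma)^i\,t^{-\min(i,6)/2}\sqrt K. \tag{29}$$
The factor $t^{-3}$ gained in the first six steps cancels the factor $t^3$ in (26).

Put $a_0=1$ and $a_i=\mathbb E\|\boldsymbol\rho_i\|_\infty$. For small $\gamma$, equations (16), (17), (20), (26) and (29) give
$$a_i\le10^{-3}(a_{i-1}+2^{1-i}),\qquad\text{so}\qquad\sum_{i\ge1}a_i\le4\cdot10^{-3}.$$
Let $\mathbf w=\sum_i\mathbf w_i$. By (15) and (29), $\mathbb E\|\mathbf w\|_2\le C\sqrt{K/V}$ and $\mathbb E\|\mathbf v_{t+6}\|_2\le C\gamma$. Moreover,
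$$(\mathbf A^H\mathbf w)_S=\mathbf s-\mathbf v_{t+6},\qquad (\mathbf A^H\mathbf w)_{S^c}=\sum_i(\boldsymbol\rho_i)_{S^c}.$$
By Markov's inequality, with probability at least $0.95$, every $\mathbf h$ satisfies
$$|\mathbf s^H\mathbf h|\le C\sqrt{K/V}\,\|\mathbf A\mathbf h\|_2+\tfrac14\|\mathbf h_{S^c}\|_1+C\gamma\|\mathbf h_S\|_2 .$$
Inserting (5) and fixing $\gamma$ small enough gives (6). The failure probabilities of all the steps sum to less than $1/4$. ∎

### D. Proof of Theorem 1

Let $\mathbf s$ be the vector of phases of $\mathbf x_S$, with zeros where $\mathbf x_S$ vanishes. Divide each array into $Q=\lceil16\log(2/\epsilon)\rceil$ equal groups, discarding remainders. By (7) and Proposition 3, each pair of a transmit group and a receive group satisfies (5) and (6) with probability at least $3/4$, with $V$ replaced by a quantity $\asymp V/Q^2$. Call such a pair good.

Changing one of the $2Q$ independent groups changes the fraction of good pairs by at most $1/Q$. By the bounded differences inequality, at least half of the pairs are good, except with probability $e^{-Q/16}\le\epsilon$.

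Different pairs use disjoint rows of $\mathbf A$. For each $\mathbf h$, some good pair thus carries at most $2\|\mathbf A\mathbf h\|_2^2/Q^2$ of the energy. Consequently (5) and (6) hold for the whole array, with constants independent of $\epsilon$.

Take $\mathbf h=\hat{\mathbf x}-\mathbf x$. Then $\|\mathbf A\mathbf h\|_2\le2\sigma$, and $\|\hat{\mathbf x}\|_1\le\|\mathbf x\|_1$ implies
$$\|\mathbf h_{S^c}\|_1\le|\mathbf s^H\mathbf h|+2\|\mathbf x_{S^c}\|_1.$$
By (6), $\|\mathbf h_{S^c}\|_1\le C\sigma\sqrt{K/V}+4\|\mathbf x_{S^c}\|_1$. Together with (5), this gives (8).

For transceivers, keep the rows in which the first half of the elements transmit and the second half receive. These rows form an array of the preceding type. Inequalities (5) and (6) remain true when the other rows are added. ∎

### E. Proof of Theorem 2

#### 1) Scenes received near the ends

If $\alpha\ge1/2$, let $L=\lceil1/d\rceil\le K$. If $\alpha<1/2$, or for an arbitrary distribution of arrays with $V=MN$, let $L=1$. Put $k=\lfloor K/L\rfloor$ and $W=\lfloor G/K\rfloor$, so that $K/2\le kL\le K$.

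Let $\ell=\lceil\alpha\rceil+1$. Convolve $\ell$ constant positive sequences of length $\lceil L/\ell\rceil$, scale the result to have sum $L$, and multiply entry $g$ by $e^{-j\omega g\delta}$. Call this vector a *cluster*. It has at most $L$ entries and $\ell_1$ norm $L$.

The modulus of its field $f$ is a power of a Dirichlet kernel, with peaks on $\delta+T\mathbb Z$. The peaks in $[0,2]$ are $\delta$ and $2-\delta$, and $L\delta\le2$. Writing $\varrho(z)=\min(z,2-z)$, we obtain
$$|f(z)|\le CL\,(1+L\varrho(z))^{-\ell},\qquad0\le z\le2. \tag{30}$$

We use scenes made of $k$ disjoint translates of the cluster, with independent random signs. Each is $K$-sparse and has $\ell_1$ norm $kL$. For two such scenes, the distance condition in the definition of a ghost holds as soon as
$$\|\mathbf A(\mathbf x-\mathbf x')\|_2\le\eta\sqrt{VK}/2. \tag{31}$$

For $D\ge1$, let $\mathcal E$ be the set of rows with $\varrho(z_{mn})\le D/L$. Both elements of such a row are within $D/L$ of an end of $[0,1]$. Let $n_e$ be the number of elements that close to an end. Under (2), $\Pr(\varrho(z_{mn})\le y)\le Cy^{2\alpha}$. Summing (30) over dyadic ranges of $\varrho$ gives
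$$\mathbb E\|\mathbf A\mathbf x\|_2^2\le CVK,\qquad \mathbb E\|(\mathbf A\mathbf x)_{\mathcal E^c}\|_2^2\le\frac{CVK}{D^2},\qquad \mathbb E|\mathcal E|\le\frac{CD^{2\alpha}Vk}K.$$
For $L=1$ these bounds hold for any array, since $|f|=1$ and $\mathcal E$ contains every row. For $\alpha\ge1/2$ we also have $\mathbb En_e\le CD^\alpha(M+N)d^\alpha$.

Take $D=C/\eta$ and a sufficiently large constant $C_2$. Call a scene *regular* for a given array if
$$\|\mathbf A\mathbf x\|_2\le C_2\sqrt{VK},\qquad \|(\mathbf A\mathbf x)_{\mathcal E^c}\|_2\le\eta\sqrt{VK}/8.$$
By Markov's inequality, with probability at least $0.95$ over the array and the scene, the scene is regular and $|\mathcal E|$ and $n_e$ are at most $100$ times their means. Two regular scenes satisfy (31) if their data on $\mathcal E$ differ by at most $\eta\sqrt{VK}/4$.

#### 2) Proof of part 1

Divide the first $kWL$ grid points into $k$ sectors, each with $W$ slots of length $L$. Place one cluster in a uniformly random slot of each sector, independently.

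Fix an array for which $|\mathcal E|$ is at most $100$ times its mean. Partition the ball of radius $C_2\sqrt{VK}$ in $\mathbb C^{\mathcal E}$ into at most $(C/\eta)^{2|\mathcal E|}$ cells of diameter at most $\eta\sqrt{VK}/4$. If $c$ is small enough, condition 1 makes the number of cells at most $W^{k/4}$.

Suppose that a cell contains the data of a regular scene with no ghost. Every regular scene in that cell must then use the same slot as this scene in more than $k/2$ sectors. Such scenes have total probability at most $2^kW^{-k/2}$. Summing over the cells, the regular scenes with no ghost have probability at most $(16/W)^{k/4}$. This is at most $0.05$ when $C_0$ is large.

A random scene therefore has a ghost with probability at least $0.9$ over the scene and the array. By averaging, some fixed scene has a ghost with probability at least $0.9$ over the array.

#### 3) Proof of part 2

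Place the $k$ signed clusters side by side within the first $K$ grid points. Translate the whole scene by $iK$, where $i$ is uniform on $\{0,\dots,W-1\}$. Different translates have disjoint supports. Translation multiplies row $(m,n)$ of the data by
$$e^{j\omega iK\xi_m}\,e^{j\omega iK\zeta_n},$$
so regularity does not depend on $i$.

Fix the array and the signs, with the scene regular and $n_e$ at most $100$ times its mean. Classify $i$ by the above phases for the $n_e$ elements near the ends, using arcs of length at most $\eta/(8C_2)$. There are at most $(C/\eta)^{n_e}$ classes. If $c$ is small enough, condition 2 makes this number at most $W^{1/2}$.

Two translates in the same class have data on $\mathcal E$ within $\eta\sqrt{VK}/4$ of each other, so each is a ghost of the other. The fraction of translates with no ghost is thus at most $W^{-1/2}\le0.05$. Averaging as in part 1 completes the proof. ∎
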